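# What Discrete Flow Matching Can Sample in Few Steps, It Can Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the number of sampling steps of Discrete Flow Matching (DFM) governs the cost of learning. Let $P$ be any distribution on sequences of length $d$ over a vocabulary of size $M$. Suppose that some denoiser, of any size, lets the masked Euler sampler follow $P$ with path KL error $\varepsilon^2$ in $T$ steps of nondecreasing length. We learn $P$ to total variation error $O(\varepsilon)$ with $(dM)^{O(T+\log(1/\varepsilon))}$ samples and arithmetic operations. The exponent gains an additive $\log\log d$ only if the first step is doubly exponentially short in $T$. No parametric model or smoothness is assumed. We also learn every distribution with dual total correlation at most $B$ at cost $(dM)^{O(B/\varepsilon^2+\log(1/\varepsilon))}$. Information-theoretic lower bounds show that the exponents $T$ and $B/\varepsilon^2$ are optimal up to constant factors, in both $d$ and $M$.

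**Keywords:** Discrete Flow Matching, Distribution Learning, Parallel Sampling, Dual Total Correlation

## 1 Introduction

We prove that few-step generation by Discrete Flow Matching implies learnability, and we determine the exponent of the learning cost. DFM [Campbell et al., 2024; Gat et al., 2024] generates a sequence by running a Markov chain with a factorized velocity. Its main attraction is that one network evaluation can produce many tokens.

The theory of DFM has two largely separate parts. Sampling theory takes a denoiser as given and counts steps [Li and Cai, 2025; Chen et al., 2025; Dmitriev et al., 2026]. Statistical theory counts samples. Su et al. [2025] give a rate of order $M^{7d_0}n^{-1/(9Md_0)}$, up to logarithms, for Transformers of feature dimension $d_0$. They ask whether polynomial dependence on $M$ is unavoidable. Without assumptions, the sample complexity scales with $M^d$ [Cho and Wu, 2026]. Later guarantees avoid this by positing a graphical or latent model, and they analyze an exact empirical risk minimizer [Kumar and Deb, 2026; Wu and Cai, 2026].

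Anyone who runs a few-step sampler already makes an assumption about the data, namely that few steps suffice. Does this assumption alone remove the curse of dimensionality? Can training then be done efficiently? What power of the vocabulary size must be paid?

**Contributions.** We answer these questions in three parts.

- **Error bounds.** The Euler error barely charges for a change of the denoiser just before a grid point. We prove that no distribution can exploit this: accuracy on both sides of a grid point controls the change across it, with an absolute constant (Theorem 3.1).
- **Approximation.** A distribution that can be sampled in $T$ nondecreasing steps is close to a mixture of squared polynomials of degree $O(T)$ over product measures. These product measures form $(dM)^{O(T)}$ clusters (Theorem 4.1).
- **Estimation.** A sequence of convex fits along the probability path learns the distribution (Theorem 5.2). The exponent is optimal, and a condition on the step sizes is necessary (Theorem 5.3).

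**Organization.** Section 2 fixes the setting. Sections 3 to 5 state the results, and Sections 6 and 7 discuss them. Appendix A credits earlier techniques, Appendix B collects tools, and Appendices C to G contain the proofs.

**Notation.** Let $d,M\ge2$, $\mathcal V=[M]$ and $0<\varepsilon\le1/2$. The symbols $C$, $O(\cdot)$ and $\lesssim$ involve only absolute constants. We use $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$, so $\mathrm{TV}\le H$ and $H^2\le \mathrm{KL}$. A superscript $S$ restricts a sequence or a law to the coordinates in $S$.

A *frame* is a product law $\theta=\bigotimes_i\theta^i$. We write $D_G^2(\theta,\zeta)=\sum_{i\in G}H^2(\theta^i,\zeta^i)$ and omit $G$ when $G=[d]$. A random set has *density* $s$ if it contains each coordinate with probability $s$. Families of random sets are always i.i.d. across coordinates and independent of the data. Conditional laws of tokens treat these sets as given.

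## 2 Preliminaries

**Masked Mixture Path.** Let $X\sim P$ on $\mathcal V^d$, and let $U_1,\dots,U_d$ be independent uniform times in $(0,1]$. Put $W_t=\{i:U_i\le t\}$. The sequence $X_t$ equals $X$ on $W_t$ and a mask symbol $\mathsf m$ elsewhere. Its law $p_t$ is the mixture path with masked source.

The *denoiser* is $q^i(x^W)=P(X^i=\cdot\mid X^W=x^W)$ for $i\notin W$. Conditionals on null events are fixed arbitrarily. The velocity fills a masked coordinate $i$ with token $v$ at rate $q^i(X_t)(v)/(1-t)$.

**Euler Sampler.** Fix a grid $0=t_0<t_1<\cdots$ ending at $1$. In step $r$, each masked coordinate is unmasked independently with probability $(t_r-t_{r-1})/(1-t_{r-1})$. Its token is drawn from a denoiser evaluated at the start of the step.

The *path KL error* is the KL divergence from the law of $(X_{t_r})_r$ to the law of the sampler's trajectory. Equivalently, it is the KL error of the output given the unmasking pattern, averaged over patterns. The true denoiser minimizes it. We call the minimum $\mathcal E(P)$.

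Let $h(t)=\sum_i\mathbb E\,\mathrm{Ent}(X^i\mid X^{W_t\setminus\{i\}})$, where $\mathrm{Ent}$ is Shannon entropy. This function is nonincreasing and is the derivative of $\mathbb E\,\mathrm{Ent}(X^{W_t})$. Hence, for $s\le t$ and $S=W_{t+\delta}\setminus W_t$,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X^S\mid X_t)\,\|\,q(X_s)^S\big)=\int_t^{t+\delta}(h(s)-h(u))\,du. \tag{2.1}$$

In particular,

$$\mathcal E(P)=\sum_r e(t_{r-1},t_r),\qquad e(s,t):=\int_s^t(h(s)-h(u))\,du .$$

For a positive integer $T$, call a grid *$T$-coarse* if $t_r-t_{r-1}\ge t_r/T$ for all $r$. Every grid with $T$ nondecreasing steps is $T$-coarse, including the linear and cosine schedules. Geometric grids with many more than $T$ steps can also be $T$-coarse.

**Dual Total Correlation.** This quantity is

$$\mathrm{DTC}(P)=\mathrm{Ent}(X)-\sum_i\mathrm{Ent}(X^i\mid X^{[d]\setminus\{i\}})=\int_0^1(h(u)-h(1))\,du .$$

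**Squared Models.** Given a frame $\theta$, let $\mathsf n_i$ project the $i$-th tensor factor onto the orthogonal complement of $\sqrt{\theta^i}$. Put $\mathsf N_G=\sum_{i\in G}\mathsf n_i$ and $\mathsf N=\mathsf N_{[d]}$. The eigenvectors of $\mathsf N$ with eigenvalue at most $L$ span

$$\mathcal W(\theta,L)=\mathrm{span}\Big\{x\mapsto \mathbf 1[x^S=v]\prod_{i\notin S}\sqrt{\theta^i(x^i)}\ :\ |S|\le L\Big\}.$$

Let $\mathcal W$ be a space of functions with orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_N)$ for counting measure. A *squared model* on $\mathcal W$ is a law $Q(x)=\varphi(x)^\top\Sigma\varphi(x)$ with $\Sigma\succeq0$ and $\operatorname{tr}\Sigma=1$. Equivalently, it is a normalized sum of squares of elements of $\mathcal W$.

Our spaces are spanned by tensor products. So the basis, all marginals and the exact velocity of $Q$ are computable in time polynomial in $d$, $M$ and the number of spanning functions. We count exact real operations and charge polynomial cost for an eigendecomposition.

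## 3 Error Bounds for Discrete Flow Matching

We need to know how long a denoiser remains useful. For $s\le t\le1-\delta$, define the *look-ahead error*

$$\Phi(s,t,\delta)=\mathbb E\,H^2\big(\mathrm{Law}(X^S\mid X_t),\,q(X_s)^S\big),\qquad S=W_{t+\delta}\setminus W_t .$$

It is nondecreasing in $t$ by convexity, and in $\delta$ by marginalization. Identity (2.1) controls it inside one Euler step. The next theorem controls it across a grid point.

**Theorem 3.1 (Crossing a Grid Point).** For every $P$, every $\delta>0$ and all $0\le s\le t-\delta$ with $t+8\delta\le1$,

$$\Phi(s,t,\delta)\lesssim e(s,t)+e(t,t+2\delta).$$

*Proof.* See Appendix C.

**Definition 3.2 (Stability).** Let $L\ge2$ and $J\ge0$ be integers. Put $\tau_j=2^{-j}$ and $\delta_j=\tau_j/(2L)$. We call $P$ *$(L,J,\varepsilon)$-stable* if there are $s_j\in[0,\tau_j/4]$, with $s_J=0$, such that

$$\sum_{j=0}^J\eta_j\le\varepsilon^2,\qquad \eta_j:=\Phi(s_j,\tau_j-\delta_j,\delta_j).$$

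**Theorem 3.3 (Sufficient Conditions for Stability).**

(a) If $\mathcal E(P)\le\varepsilon^2$ on a $T$-coarse grid, then $P$ is $(L,J,C\varepsilon)$-stable with $L=O(T)$ and $J\le1+\log_2\min(1/t_1,d/\varepsilon^2)$.

(b) If $\mathrm{DTC}(P)\le B$, then $P$ is $(L,J,C\varepsilon)$-stable with $L=2+\lceil B/\varepsilon^2\rceil$ and $J=\lceil\log_2(d/\varepsilon^2)\rceil$.

*Proof.* See Appendix D.

**Remark 3.4.** Small Euler error does not imply small DTC. The law $2^{-d}(1+\varepsilon\prod_ix^i)$ on $\{\pm1\}^d$ has one-step error at most $\varepsilon^2$, while its DTC has order $\varepsilon^2d$.

**Roadmap.** Theorem 3.1 gives stability. Stability gives the decomposition of Theorem 4.1, which the algorithm of Section 5 exploits one noise level at a time.

## 4 Approximation Error for Discrete Flow Matching

Let $\pi^i=q^i(X^{\{k:U_k<U_i\}})$ be the prediction of token $i$ just before it is revealed. For a latent variable $Z$, write $P_z=\mathrm{Law}(X\mid Z=z)$.

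**Theorem 4.1 (Decomposition of Stable Distributions).** Let $P$ be $(L,J,\varepsilon)$-stable. There are a finite-valued $Z$ with $(X,Z)$ independent of $U$, frames $\zeta_z$, unit vectors $\psi_z\in\mathcal W(\zeta_z,L)$, and a set $\mathcal G$ such that

$$\mathbb E\,H^2(P_Z,\psi_Z^2)+\Pr(Z\notin\mathcal G)\lesssim\varepsilon^2 .$$

The following hold on $\mathcal G$.

1. $H^2(P_z,\psi_z^2)\le10^{-5}$.
2. Given $Z=z$, we have $\sum_iH^2(\pi^i,\zeta_z^i)\le L$ with probability at least $0.99$.
3. $\tau_JD^2(q(\varnothing),\zeta_z)\le L$.
4. $\mathcal G$ splits into $K\le(dM)^{CL}$ cells, and $D(\zeta_z,\zeta_{z'})\le4\sqrt L$ within each cell.
5. If $\mathrm{DTC}(P)\le L\varepsilon^2$, then $\mathrm{KL}(P_z\|P)\le L$.

*Proof.* See Appendix E.

Property 2 makes the decomposition usable by an algorithm. The predictions along one data sequence reveal a frame close to that of its component.

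## 5 Velocity and Distribution Estimations

### 5.1 Training Along the Probability Path

For a frame $\theta$, let $\theta_\tau=\bigotimes_i((1-\tau)\delta_{\mathsf m}+\tau\theta^i)$ be its masked version. The algorithm has a degree parameter $L'$ and a list size $n_0$. It uses fresh data in every step.

1. Let the list $\mathcal F_J$ contain the product of the empirical marginals.
2. For $j=J,\dots,0$:
   - **Fit.** Take the span of the constant function and all $\mathcal W(\theta_{\tau_j},L')$ with $\theta\in\mathcal F_j$. Fit a squared model $\hat p_j$ on this space to $p_{\tau_j}$, by projected stochastic gradient descent on the log loss. For $j=0$, drop the mask symbol.
   - **Refresh**, if $j\ge1$. Draw $Y\sim p_{\tau_j}$ and a uniform order of the coordinates. Let $\theta^i$ be the law of $Y^i$ under $\hat p_j$, given the earlier entries of $Y$ and given $Y^i\ne\mathsf m$. Repeat $n_0$ times to form $\mathcal F_{j-1}$.
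3. Return $\hat P=\hat p_0$ and its velocity, which generates $\hat P$ exactly.

**Theorem 5.1 (Learning Stable Distributions).** Let $P$ be $(L,J,\varepsilon)$-stable, and put $\Lambda=L+\log((J+1)/\varepsilon)$. If $\mathrm{DTC}(P)\le L\varepsilon^2$, one may instead put $\Lambda=L+\log(1/\varepsilon)$. For suitable $L'$ and $n_0$, the algorithm uses $(dM)^{O(\Lambda)}(J+1)^{O(1)}$ samples and operations. With probability at least $0.9$, it achieves $H(P,\hat P)\lesssim\varepsilon$.

*Proof.* See Appendix F.

### 5.2 Distribution Estimation

**Theorem 5.2 (Few-Step Sampling Implies Learning).** Each of the following guarantees holds with probability at least $0.9$.

(a) Suppose some denoiser gives the Euler sampler path KL error at most $\varepsilon^2$ for $P$ on a $T$-coarse grid. Given $T$, $t_1$, $\varepsilon$ and samples from $P$, the algorithm achieves $\mathrm{TV}(P,\hat P)\le C\varepsilon$. It uses $(dM)^{O(\Lambda)}$ samples and operations, where

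$$\Lambda=T+\log(1/\varepsilon)+\log\log\big(4\min(1/t_1,d)\big).$$

(b) Suppose $\mathrm{DTC}(P)\le B$. Given $B$, $\varepsilon$ and samples from $P$, the algorithm achieves $\mathrm{TV}(P,\hat P)\le\varepsilon$. It uses $(dM)^{O(B/\varepsilon^2+\log(1/\varepsilon))}$ samples and operations.

*Proof.* Combine Theorems 3.3 and 5.1, rescaling $\varepsilon$ in (b). ∎

The last term of $\Lambda$ is $O(T)$ whenever $t_1\ge2^{-2^T}$.

### 5.3 Lower Bounds

**Theorem 5.3 (Optimality).** Fix $C_0\ge1$ and $\varepsilon\le1/(30C_0)$. Consider estimators that achieve total variation error at most $C_0\varepsilon$ with probability at least $2/3$ on every member of a class. Let $1\le k<d$ and $N_k=\binom{d-1}{k}(M-1)^k\ge100$.

(a) If $T\ge5000C_0^2k$, the class $\{\mathcal E(P)\le\varepsilon^2\}$ for the uniform $T$-step grid requires $\Omega(N_k/(C_0\varepsilon)^2)$ samples.

(b) If $B\ge5000C_0^2k\varepsilon^2$, the same bound holds for $\{\mathrm{DTC}(P)\le B\}$.

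(c) For large $d$, there is a grid with $O(C_0^2\log(C_0d))$ steps, refined toward $t=1$, for which $\{\mathcal E(P)\le\varepsilon^2\}$ requires $2^{\Omega(d)}$ samples.

*Proof.* See Appendix G.

For $k\le\sqrt d$ we have $N_k=(dM)^{\Omega(k)}$. Thus the exponents $T$ and $B/\varepsilon^2$ are tight from a large constant up to $\sqrt d$, whenever they dominate the logarithmic terms.

## 6 Discussion

For distributions that admit few-step generation, these results answer the vocabulary question of Su et al. [2025]. A factor $M^{\Omega(T)}$ is necessary for every architecture, and the exponent need not be proportional to $d$.

They also separate two regimes that look symmetric in sampling theory. Small DTC permits few steps on grids refined toward the source, and it implies learnability. Small total correlation permits few steps on grids refined toward the data. The proof of Theorem 5.3(c) shows that it does not imply learnability.

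The results have limits. The hypothesis concerns path KL error, which is stronger than accuracy of the output law alone. It covers independent unmasking, and not confidence-based decoding. The trained model is a squared model rather than a Transformer. It can be sampled exactly in $d$ steps, but we do not prove that its own Euler sampler is accurate in $T$ steps. We do not know whether the logarithmic terms in the exponent are needed.

## 7 Conclusion

A distribution that DFM can generate in $T$ nondecreasing steps has a representation of size $(dM)^{O(T)}$ at fixed accuracy. Up to the logarithmic terms in the exponent, that representation can be learned at the same cost, and this is optimal.

**Related Work: Rates for Discrete Generative Models.** Entropy identities such as (2.1), and step bounds in terms of total and dual total correlation, are developed by Li and Cai [2025], Chen et al. [2025], Lavenant and Zanella [2025] and Dmitriev et al. [2026]. The closest end-to-end result is that of Wu and Cai [2026]. They bound the error of a Transformer risk minimizer for data near a mixture of hidden Markov trees, with the parallelization error as a separate term. We assume only that the parallelization error is small, and we also bound the training time.

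# Appendix

## A Related Work

**Structured distributions.** Kumar and Deb [2026] treat Markov random fields, and Blunda et al. [2026] treat sparse distributions. Mixtures of $k$ product laws [Feldman et al., 2008; Chen and Moitra, 2019] have DTC at most $\log k$, but only $O(kdM)$ parameters. Theorem 5.3 shows that our classes are much larger. Austin [2020] approximates laws with small DTC by mixtures of products in transportation distance. That work motivates Theorem 4.1, which reaches Hellinger distance by allowing polynomial corrections.

**Techniques.** Passing from noise stability to low degree follows Linial et al. [1993] and Klivans et al. [2004]. Alternating local polynomial fits with new centers along a noise path is the strategy of Gatmiry et al. [2024] for Gaussian mixtures. Bakshi et al. [2025] use low-degree expansions around product states in quantum tomography. Squared models appear in Marteau-Ferey et al. [2020] and have been applied to Gaussian mixtures [PSD, 2026]. The first-order condition in Lemma B.4 is classical [Li, 1999], as are the Hellinger process bounds in Lemma B.2 [Jacod and Shiryaev, 2003; Jayram, 2009]. We include their proofs.

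## B Supplementary Background

### B.1 Hellinger Distance

Let $\varrho(u,v)=\min(1,|\log(u/v)|)$, with value $1$ if $uv=0$. It satisfies the triangle inequality.

**Lemma B.1 (Basic Facts).**

(a) If $0\le F\le1$, then $\mathbb E_\nu F\le2\mathbb E_\mu F+2H^2(\mu,\nu)$.

(b) For any statistic $Y$, $\mathbb E_\mu H^2(\mu(\cdot|Y),\nu(\cdot|Y))\le4H^2(\mu,\nu)$.

(c) Let $\theta,\zeta$ be frames, and let $S$ keep each element of $G$ independently with probability $\alpha$. Then $\frac34\min(1,\alpha D_G^2)\le\mathbb E H^2(\theta^S,\zeta^S)\le\min(2,\alpha D_G^2)$.

(d) $\varrho(u,1)^2\le7(\sqrt u-1)^2$. Hence $\mathbb E_\mu\varrho(\mu,\nu)^2\le7H^2(\mu,\nu)$.

*Proof.* For (a), use $\nu\le2\mu+2(\sqrt\nu-\sqrt\mu)^2$. For (b), replacing the $Y$-marginal of $\nu$ by that of $\mu$ moves $\nu$ by at most $H(\mu,\nu)$. The expectation in (c) equals $2-2\prod_{i\in G}(1-\alpha H^2(\theta^i,\zeta^i)/2)$. Part (d) follows from $(1-e^{-1/2})^2>1/7$. ∎

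For laws on sequences read in a fixed order, let $H_i^2(y)=H^2(\mu(\cdot|y^{<i}),\nu(\cdot|y^{<i}))$ compare the predictions of entry $i$. The *Hellinger process* is $\mathcal H_{\mu,\nu}(y)=\sum_iH_i^2(y)$. Its square root satisfies the triangle inequality.

**Lemma B.2 (Hellinger Process).** Write $\mathcal H=\mathcal H_{\mu,\nu}$.

(a) $\mu(\mathcal H>r,\ \nu\ge\mu/a)\le\sqrt a\,e^{-r/2}$.

(b) $\mathbb E_\mu\min(1,\mathcal H)\le6H^2(\mu,\nu)$.

(c) $H^2(\mu,\nu)\le10\,\mathbb E_\mu\mathcal H$.

*Proof.* Each conditional affinity is $1-H_i^2/2\le e^{-H_i^2/2}$. Summing from the last entry backward gives $\sum\sqrt{\mu\nu}\,e^{\mathcal H/2}\le1$. This proves (a) and shows $\sum\sqrt{\mu\nu}\,\mathcal H\le H^2$. Together with $\mu(\nu<\mu/4)\le4H^2$, this gives (b).

For (c), work under $\mu$ and let $Y_i=\sqrt{\nu(y^{\le i})/\mu(y^{\le i})}$. Stop at the first index $\sigma$ with $Y_\sigma>2$, or at the end. Then

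$$m:=2-2\mathbb EY_\sigma=\mathbb E\sum_{i\le\sigma}Y_{i-1}H_i^2\le2\mathbb E\mathcal H .$$

Since $\mathbb EY_\sigma^2\le1$, we have $\mathbb E(Y_\sigma-1)^2\le m$. Finally, $y\le2(y-1)^2$ for $y>2$, so $H^2\le m+2\mathbb E[Y_\sigma\mathbf 1\{Y_\sigma>2\}]\le5m$. ∎

### B.2 Squared Models

**Lemma B.3 (Degree).** Let $\mathsf N$ be the operator of a frame $\theta$. Hellinger processes may use any fixed order.

(a) For a unit vector $\psi$, $\mathbb E_{\psi^2}\mathcal H_{\psi^2,\theta}\le2\langle\psi,\mathsf N\psi\rangle$.

(b) If $S$ keeps each element of $G$ independently with probability $\alpha$, then

$$\langle\sqrt\mu,\min(1,\alpha\mathsf N_G)\sqrt\mu\rangle\le2\,\mathbb E_S\mathbb E_\mu H^2\big(\mu(X^S=\cdot\mid X^{S^c}),\theta^S\big).$$

(c) Let $\eta=\langle\sqrt\mu,\min(1,\mathsf N/L)\sqrt\mu\rangle$. Some unit $\psi\in\mathcal W(\theta,L)$ has $H^2(\mu,\psi^2)\lesssim\eta$. Moreover, $\mathbb E_\mu\min(1,\mathcal H_{\mu,\theta}/L)\lesssim\eta$.

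(d) Let $\psi\in\mathcal W(\zeta,L)$ be a unit vector, and let $\tau D^2(\theta,\zeta)\le R$. The law $\psi^2$, masked to time $\tau$, is within squared Hellinger distance $2e^{6R}7^L4^{-L'}$ of a squared model on $\mathcal W(\theta_\tau,L')$.

*Proof.* (a) By convexity, conditioning on all other coordinates can only increase the expected $i$-th term. If $w$ is a nonzero slice of $\psi$ along coordinate $i$, then

$$\|w\|^2H^2(w^2/\|w\|^2,\theta^i)\le2\big(\|w\|^2-\langle w,\sqrt{\theta^i}\rangle^2\big).$$

Sum over slices and over $i$.

(b) Let $\Pi_S=\prod_{i\in S}(I-\mathsf n_i)$. The inner expectation is the squared distance from $\sqrt\mu$ to $\sqrt{\mu^{S^c}\otimes\theta^S}$, which lies in the range of $\Pi_S$. Now use $\mathbb E(I-\Pi_S)=I-(1-\alpha)^{\mathsf N_G}\succeq\frac12\min(1,\alpha\mathsf N_G)$.

(c) We may assume $\eta\le1/2$. Let $\psi$ be the normalized projection of $\sqrt\mu$ onto $\mathcal W(\theta,L)$. Then $H^2(\mu,\psi^2)\le\|\sqrt\mu-\psi\|^2\le2\eta$ and $\langle\psi,\mathsf N\psi\rangle\le2L\eta$. Use $\mathcal H_{\mu,\theta}\le2\mathcal H_{\mu,\psi^2}+2\mathcal H_{\psi^2,\theta}$. Lemma B.2(b) handles the first term. Part (a) and Lemma B.1(a) handle the second.

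(d) In coordinate $i$, apply the isometry

$$e_v\mapsto\sqrt\tau\,e_v\otimes\sqrt{\zeta^i}+\sqrt{1-\tau}\,e_{\mathsf m}\otimes e_v .$$

It sends $\sqrt{\zeta^i}$ to $\sqrt{\zeta^i_\tau}\otimes\sqrt{\zeta^i}$. Write the image of $\psi$ as $\sum_k\psi_k\otimes e_k$. Then $\psi_k\in\mathcal W(\zeta_\tau,L)$, and $\sum_k\psi_k^2$ is the masked law.

Let $\mathsf n_i$ and $\mathsf n_i'$ now belong to $\zeta_\tau$ and $\theta_\tau$. Put $a_i=\tau H^2(\theta^i,\zeta^i)$. Then $\|\mathsf n_i-\mathsf n_i'\|^2\le a_i$, so $\mathsf n_i'\preceq2\mathsf n_i+2a_iI$. Hence

$$I+3\mathsf n_i'\preceq(1+6a_i)(I+6\mathsf n_i).$$

Tensoring gives $4^{\mathsf N'}\preceq e^{6R}7^{\mathsf N}$. Projecting all $\psi_k$ onto $\mathcal W(\theta_\tau,L')$ therefore loses total squared norm at most $e^{6R}7^L4^{-L'}$. Renormalize, and use $H^2(\sum\psi_k^2,\sum\psi_k'^2)\le\sum\|\psi_k-\psi_k'\|^2$. ∎

**Lemma B.4 (Fitting).** Let $\mathcal W$ have dimension $N$ and contain the constants. Let $p$ be any law and $0<\gamma,\beta\le1/2$. With $\mathrm{poly}(N/(\gamma\beta))$ samples and gradient steps, one finds a positive squared model $\hat p$ such that, with probability at least $1-\beta$,

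$$\sum_y\frac{p(y)Q(y)}{\hat p(y)}\le1+\gamma\quad\text{for every squared model }Q\text{ on }\mathcal W. \tag{B.1}$$

On this event, $H^2(p,\hat p)\lesssim H^2(p,Q)+\gamma$ for every such $Q$.

*Proof.* Put $G=4N/\gamma$ and restrict to $\Sigma\succeq I/G$. This set has Frobenius diameter at most $2$. On it, the log loss is convex and $G$-Lipschitz. The standard bound for averaged projected stochastic gradient descent gives expected excess loss at most $2G/\sqrt n$ after $n$ samples. By Markov's inequality, polynomial $n$ makes the excess at most $\xi=(\gamma/(8G))^2$ with probability $1-\beta$.

For a feasible $Q'$, put $x=Q'/\hat p-1\in[-1,G]$. For $0<t\le1/2$,

$$\xi\ge\mathbb E_p\log(1+tx)\ge t\,\mathbb E_px-t^2G^2 .$$

Taking $t=\sqrt\xi/G$ gives $\mathbb E_px\le\gamma/4$. Any $\Sigma$ becomes feasible after mixing with $I/N$ at weight $\gamma/4$. This proves (B.1).

Let $m=\sqrt{pQ}$. By (B.1),

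$$\|\sqrt m-\sqrt{\hat p}\|^2\le\sum(m-\hat p)^2/\hat p\le\gamma+H^2(p,Q).$$

Also $\|\sqrt m-\sqrt p\|\le H(p,Q)$, because $m$ lies between $p$ and $Q$ pointwise. ∎

## C Proof of Theorem 3.1

**Organization.** Lemma C.1 bounds a change of the denoiser that is small relative to the block size. The main proof shrinks the blocks until any given change is of this kind, and then sums over scales.

### C.1 Auxiliary Lemma

Let $P$ be any law with denoiser $q$, let $\theta$ be a frame, and let $0<\lambda\le1/9$. Draw three disjoint random sets, each of density $\lambda$. Let $\mathbf a,\mathbf b,\mathbf c$ be the restrictions of $X$ to them. Each records both positions and values. Write $P(\mathbf b)$ and $\theta(\mathbf b)$ for the marginal probabilities of the values. Put $\omega=q(\mathbf a)$ and

$$e_+=\mathbb E\log\frac{P(\mathbf b,\mathbf c\mid\mathbf a)}{\omega(\mathbf b)\omega(\mathbf c)},\qquad R(\mathbf a)=\lambda\sum_{i\notin\mathbf a}H^2(\omega^i,\theta^i),\qquad g(\mathbf a)=\mathbb E[H^2(P^S,\theta^S)\mid\mathbf a],$$

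where $S$ is the position set of $\mathbf b$.

**Lemma C.1 (Three Blocks).** There are an absolute $c_0\in(0,1)$ and a function $\beta(\mathbf a)\ge0$ with $\mathbb E\beta\lesssim e_+$ such that $R(\mathbf a)\lesssim g(\mathbf a)+\beta(\mathbf a)$ whenever $R(\mathbf a)\le c_0$.

*Proof.* Given $\mathbf a$, each remaining coordinate joins $\mathbf b$ with probability $\lambda'=\lambda/(1-\lambda)\le1/8$, and likewise $\mathbf c$. Let $\Pi_\omega$ and $\Pi_\theta$ be the laws of $(\mathbf b,\mathbf c)$ with these random positions and with independent values from $\omega$ and $\theta$, respectively.

**Step 1: Defining $\beta$.** Put

$$F_1=\min\Big(1,\lambda\sum_{i\notin\mathbf a\cup\mathbf b}H^2(q^i(\mathbf b),\omega^i)\Big),\qquad F_2=\varrho\big(P(\mathbf b)\omega(\mathbf c),P(\mathbf c)\omega(\mathbf b)\big)^2,$$

and $\beta(\mathbf a)=\mathbb E_{\Pi_\omega}(F_1+F_2)$.

By the chain rule, the expected KL divergence from $P(\mathbf c|\mathbf a,\mathbf b)$ to $\omega(\mathbf c)$ is at most $e_+$. Exchanging $\mathbf a$ and $\mathbf b$ gives the same bound with the frame $q(\mathbf b)$ in place of $\omega$. The triangle inequality and Lemma B.1(c) give $\mathbb EF_1\lesssim e_+$ under the true law.

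The KL bound also holds with $P(\mathbf c|\mathbf b)$, since this is the best predictor based on $\mathbf b$. Lemma B.1(d) then gives

$$\mathbb E\,\varrho\big(P(\mathbf b,\mathbf c),P(\mathbf b)\omega(\mathbf c)\big)^2\lesssim e_+ .$$

Exchanging $\mathbf b$ and $\mathbf c$ yields $\mathbb EF_2\lesssim e_+$. Finally, $\mathbb EH^2(\mathrm{Law}(\mathbf b,\mathbf c|\mathbf a),\Pi_\omega)\le e_+$, so Lemma B.1(a) gives $\mathbb E\beta\lesssim e_+$.

**Step 2: Splitting the tokens.** Fix $\mathbf a$ with $R\le c_0$. We may assume $g,\beta\le c_0$. Let $w(\mathbf b)$ be the conditional probability of the position set of $\mathbf b$, and let $f(\mathbf b)=P(\mathbf b)/\theta(\mathbf b)$. Then

$$g=\sum_{\mathbf b}w(\mathbf b)\big(\sqrt{P(\mathbf b)}-\sqrt{\theta(\mathbf b)}\big)^2\ge\mathbb E_{\Pi_\theta}(\sqrt f-1)^2. \tag{C.1}$$

For $i\notin\mathbf a$, put $\ell(i,v)=\log(\omega^i(v)/\theta^i(v))$, ignoring tokens that are null for both frames. Call $(i,v)$ *large* if $|\ell|>1$ and *small* otherwise. Split $R=R_{\rm l}+R_{\rm s}$ accordingly. Large tokens satisfy

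$$\max(\omega^i(v),\theta^i(v))\le7\big(\sqrt{\omega^i(v)}-\sqrt{\theta^i(v)}\big)^2. \tag{C.2}$$

So, under either $\Pi_\omega$ or $\Pi_\theta$, a large token appears in $\mathbf b$ or $\mathbf c$ with probability at most $16R_{\rm l}$.

**Step 3: Large tokens.** Define $\|u\|_{\mathbf b}^2=\lambda\sum u(i,v)^2$, summed over large tokens with $i\notin\mathbf b$. Call $\mathbf b$ *regular* if it has no large token and

$$|\sqrt{f(\mathbf b)}-1|\le0.1,\qquad F_1\le10\beta,\qquad\|\sqrt\omega-\sqrt\theta\|_{\mathbf b}^2\ge R_{\rm l}/2 .$$

The laws of $\mathbf b$ under $\Pi_\omega$ and $\Pi_\theta$ are within total variation $\sqrt{2c_0}$. By Markov's inequality, the four conditions fail under $\Pi_\theta$ with probabilities at most $16c_0$, $100c_0$, $0.1+\sqrt{2c_0}$ and $1/4$. For small $c_0$, $\mathbf b$ is therefore regular with probability at least $1/2$.

For regular $\mathbf b$, (C.2) and $10\beta<1$ give

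$$\begin{aligned}\|\sqrt{f\,q(\mathbf b)}-\sqrt\theta\|_{\mathbf b}&\ge\|\sqrt\omega-\sqrt\theta\|_{\mathbf b}-0.1\|\sqrt\omega\|_{\mathbf b}-1.1\|\sqrt{q(\mathbf b)}-\sqrt\omega\|_{\mathbf b}\\&\ge\tfrac12\sqrt{R_{\rm l}}-4\sqrt\beta .\end{aligned}$$

Adding a large token $(i,v)$ to a regular $\mathbf b$ gives a block $\mathbf b'$ with

$$w(\mathbf b')\ge\lambda w(\mathbf b),\qquad P(\mathbf b')=\theta(\mathbf b)f(\mathbf b)q^i(\mathbf b)(v),\qquad\theta(\mathbf b')=\theta(\mathbf b)\theta^i(v).$$

The block $\mathbf b'$ determines $(\mathbf b,i,v)$, since it has exactly one large token. Keeping only these terms in (C.1) gives $g\ge\frac12(\frac12\sqrt{R_{\rm l}}-4\sqrt\beta)_+^2$. Thus $R_{\rm l}\lesssim g+\beta$.

**Step 4: Small tokens.** Work under $\Pi_\omega$. Let $\ell(\mathbf b)$ be the sum of $\ell$ over the small tokens of $\mathbf b$. Then $\ell(\mathbf b)-\ell(\mathbf c)=\sum_i\xi_i$ with independent symmetric $\xi_i\in[-1,1]$. Their total variance $2\lambda'\sum_{\rm small}\omega\ell^2$ is within constant factors of $R_{\rm s}$. Since $\cos x\le1-x^2/3$ on $[-1,1]$,

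$$\mathbb E\min\big(1,(\ell(\mathbf b)-\ell(\mathbf c))^2\big)\ge\tfrac12\Big(1-\prod_i\mathbb E\cos\xi_i\Big)\ge c_1R_{\rm s} \tag{C.3}$$

for an absolute $c_1>0$.

We have $\mathrm{Var}\,\ell(\mathbf b)\lesssim R_{\rm s}$. Also,

$$\mathbb E\ell(\mathbf b)=\lambda'\sum_{\rm small}(\omega\ell-\omega+\theta)-\lambda'\sum_{\rm large}(\omega-\theta)=O(R).$$

For small $c_0$, Chebyshev's inequality gives $\Pr(\ell(\mathbf b)>K_0+1)\le CR_{\rm s}/K_0^2$ for every $K_0>0$.

Consider the event that neither block has a large token and $\ell(\mathbf b),\ell(\mathbf c)\le K_0+1$. On it,

$$\min(1,|\ell(\mathbf b)-\ell(\mathbf c)|)\le\sqrt{F_2}+\varrho(f(\mathbf b),1)+\varrho(f(\mathbf c),1).$$

On the same event, each block's law has density at most $e^{K_0+1}$ relative to its law under $\Pi_\theta$. Now (C.1), (C.3) and Lemma B.1(d) give

$$c_1R_{\rm s}\le3\beta+42e^{K_0+1}g+16R_{\rm l}+2CR_{\rm s}/K_0^2 .$$

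Choose $K_0$ large enough to absorb the last term, and apply Step 3. ∎

### C.2 Main Proof

Put $\theta=q(X_s)$ and $V=\sum_{i\notin W_t}H^2(q^i(X_t),\theta^i)$. For $k\ge0$, let

$$u_k=t-2^{-k}\delta,\qquad\lambda_k=2^{-k}\delta/(1-u_k),\qquad R_k=\lambda_kV .$$

Then $\lambda_k\le\min(1/9,2^{-k}/8)$, $R_{k+1}\ge R_k/2$ and $R_k\to0$. The triangle inequality, (2.1) and Lemma B.1(c) give

$$\Phi(s,t,\delta)\lesssim e(t,t+\delta)+\mathbb E[R_0\mathbf 1\{R_0\le c_0\}]+\Pr(\exists k:\ c_0/2<R_k\le c_0). \tag{C.4}$$

Condition on the history $\mathcal A_k$ up to time $u_k$. Apply Lemma C.1 to the masked coordinates, using the next three time windows of length $2^{-k}\delta$ as blocks. This gives $g_k$ and $\beta_k$ with $R_k\lesssim g_k+\beta_k$ on $\{R_k\le c_0\}$. We need three estimates.

First, $x\mapsto e(t,t+x)$ is convex and vanishes at $0$. Therefore

$$\sum_k\mathbb E\beta_k\lesssim\sum_ke(t,t+2^{1-k}\delta)\le2e(t,t+2\delta).$$

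Second, let $A_k=W_t\setminus W_{u_k}$ and

$$\kappa_k=\mathbb E\big[\mathrm{KL}(\mathrm{Law}(X^{A_k}|X_{u_k})\,\|\,\theta^{A_k})\,\big|\,\mathcal A_k\big].$$

The chain rule shows that $(\kappa_k)$ is a nonnegative supermartingale. By (2.1), $\mathbb E\kappa_0\le e(s,t)$. Moreover, $\bar g_k:=\mathbb E[g_k|\mathcal A_k]\le\kappa_k$.

Third, given $\mathcal A_k$, we have $g_k=\mathbb E[\Gamma(S)|A_k]$. Here $S$ is the position set of the second block and $0\le\Gamma\le2$. In each masked coordinate,

$$\mathbb E[\mathbf 1_{i\in S}-\lambda_k\mid A_k]=-\frac{\lambda_k}{1-\lambda_k}(\mathbf 1_{i\in A_k}-\lambda_k).$$

Expanding $\Gamma$ in products of these centered indicators gives

$$\mathrm{Var}(g_k|\mathcal A_k)\le\Big(\frac{\lambda_k}{1-\lambda_k}\Big)^2\mathrm{Var}(\Gamma|\mathcal A_k)\le3\lambda_k^2\kappa_k .$$

The second term of (C.4) is at most $C\,\mathbb E(\kappa_0+\beta_0)$, which has the required size. The event in the third term forces $\kappa_k\ge c$, $g_k-\bar g_k\ge c$ or $\beta_k\ge c$ for some $k$ and an absolute $c>0$. Apply the supermartingale maximal inequality, Chebyshev's inequality and Markov's inequality, respectively. The total probability is at most a constant times

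$$e(s,t)+e(s,t)\sum_k\lambda_k^2+e(t,t+2\delta).$$

Since $\sum_k\lambda_k^2\le1$, the theorem follows. ∎

## D Proof of Theorem 3.3

If $\tau_J\le\varepsilon^2/d$, the choice $s_J=0$ gives $\eta_J\le2\Pr(S\ne\varnothing)\le2d\delta_J\le\varepsilon^2$. We use this in both parts.

**Part (b).** For $j<J$, take $s_j=\tau_j/4$. By (2.1),

$$\eta_j\le\delta_j(h(\tau_j/4)-h(1))\le\frac4L\int_{\tau_j/8}^{\tau_j/4}(h(u)-h(1))\,du .$$

These terms sum to at most $4B/L\le4\varepsilon^2$.

**Part (a).** We may assume $T\ge3$. Whenever $t_r>3t_{r-1}>0$, insert the point $2t_{r-1}$. This keeps the grid $T$-coarse and does not increase $\mathcal E(P)$. So assume $t_r\le3t_{r-1}$ for $r\ge2$, and write $e_r=e(t_{r-1},t_r)$.

Take $L=16T$. Let $J$ be the first index with $\tau_J<4t_1$ or $\tau_J\le\varepsilon^2/d$. In the latter case, treat $j=J$ as above. For every other $j$, let $s_j$ be the largest grid point not exceeding $\tau_j/4$. In either case $s_J=0$.

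Fix such a $j$. Put $\delta=\delta_j$, $b=\tau_j-\delta$ and $S=W_{\tau_j}\setminus W_b$. Let $r$ range over the steps with $t_r>\tau_j/4$ and $t_{r-1}<b$, and put $b_r=\min(t_r,b)$.

Condition on $U$ and $X_{s_j}$, and read the tokens revealed in the windows $(t_{r-1},b_r]$ one window at a time. Apply Lemma B.2(c) to their laws with and without conditioning on $X^S$. For any pair $(Y,Y')$, the quantity $\mathbb EH^2(\mathrm{Law}(Y|Y'),\mathrm{Law}(Y))$ is symmetric in $Y$ and $Y'$. Using this on both sides gives

$$\mathbb EH^2\big(\mathrm{Law}(X^S|X_b),\mathrm{Law}(X^S|X_{s_j})\big)\le10\sum_r\mathbb EH^2\big(\mathrm{Law}(X^S|X_{b_r}),\mathrm{Law}(X^S|X_{t_{r-1}})\big).$$

Compare both laws in term $r$ with $q(X_{t_{r-1}})^S$. Monotonicity of $\Phi$ and the triangle inequality yield

$$\eta_j\lesssim\sum_r\Phi(t_{r-1},b_r,\delta).$$

Every step with $t_r>\tau_j/4$ has length greater than $8\delta$. If $r$ is not the last step of the grid, Theorem 3.1 bounds its term by $C(e_r+e_{r+1})$. If it is the last step, (2.1) bounds its term by $e_r$.

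A step $r\ge2$ occurs only when $t_r/3<\tau_j<4t_r$, which holds for at most four values of $j$. Step $1$ occurs only for $j=J$. Hence $\sum_j\eta_j\lesssim\varepsilon^2$. ∎

## E Proof of Theorem 4.1

### E.1 Preliminaries

For a nonnegative random variable $V$, write $[\![V]\!]=\mathbb E\min(1,V/L)$. This functional is subadditive, and $\Pr(V>L)\le[\![V]\!]$.

**Lemma E.1 (Comparing Two Denoisers).** Let $k\in\{j,j-1\}$. Let $W,W'$ be random sets of densities $s_j,s_k$ whose union has density at most $\tau_j/2$. Let $G$ be a random set disjoint from both, of density $g\ge\delta_j$. Then

$$\mathbb E\min\Big(1,\frac{\delta_j}{g}D_G^2\big(q(X^W),q(X^{W'})\big)\Big)\lesssim\eta_j+\eta_k .$$

*Proof.* Thin $G$ to a set $S$ of density $\delta_j$. By monotonicity of $\Phi$, the two frames on $S$ are within expected squared Hellinger distances $\eta_j$ and $\eta_k$ of $\mathrm{Law}(X^S|X^{W\cup W'})$. Apply the triangle inequality and Lemma B.1(c). ∎

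### E.2 Main Proof

**Step 1: The latent variable.** Independently of $U$, draw independent sets $A$ and $W^*$ of densities $1/2$ and $2s_0$. Write $\bar A=[d]\setminus A$. Given $X$ and $A$, draw independently

$$\tilde X^A\sim P(\cdot\mid X^{\bar A}),\qquad\tilde X^{\bar A}\sim P(\cdot\mid X^A).$$

Set $Z=(A,W^*,\tilde X)$. Define $\zeta=\zeta_Z$ by $\zeta^i=q^i(\tilde X^{A\cap W^*})$ for $i\in\bar A$, and symmetrically for $i\in A$. For $i\in\bar A$, also put $\theta_j^i=q^i(X^{A\cap W_{2s_j}})$. Every estimate below for $\bar A$ has a symmetric version for $A$.

**Step 2: Low degree.** Let $S$ keep each element of $\bar A$ with probability $1/L$, so that it has density $\delta_0$. Put $\mu=\mathrm{Law}(X^S|X^{\bar A\setminus S})$ and $\mu'=\mathrm{Law}(X^S|X^{S^c})$.

The set $\bar A\setminus S$ has density at least $1/4$, so it contains a random subset of density $s_0$. Comparing $\mu$ and $\mu'$ with the denoiser at that subset gives $\mathbb EH^2(\mu,\mu')\le4\eta_0$. We also have $\mathbb EH^2(\mu',\theta_0^S)=\eta_0$. Since $(\tilde X^A,X^{\bar A})$ has law $P$,

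$$\mathbb EH^2(\mu,\theta_0^S)\le9\eta_0,\qquad\mathbb EH^2(\mu,\zeta^S)\le9\eta_0. \tag{E.1}$$

Fix the sets and $X^{\bar A\setminus S}$. Given $X^S$, the variables $X^A$ and $\tilde X^A$ are independent with a common law $\nu_{X^S}$. Let $\bar\nu$ be its average. By subadditivity of $H^2$ for products, the law of $(X^S,X^A,\tilde X^A)$ is within squared distance

$$2\,\mathbb EH^2(\nu_{X^S},\bar\nu)=2\,\mathbb EH^2(\mu',\mu)$$

of $\mu\otimes\bar\nu\otimes\bar\nu$. The variable $\tilde X^{\bar A}$ adds no information once $X^A$ is known. Lemma B.1(b) and (E.1) now give

$$\mathbb EH^2\big(\mathrm{Law}(X^S|X^{S^c},Z),\zeta^S\big)\lesssim\eta_0 .$$

Apply Lemma B.3(b) to $P_Z$ on each half, and use $\mathsf N=\mathsf N_A+\mathsf N_{\bar A}$. Lemma B.3(c) gives unit vectors $\psi_z\in\mathcal W(\zeta_z,L)$ with $\mathbb EH^2(P_Z,\psi_Z^2)\lesssim\eta_0$.

**Step 3: Predictions stay near the frame.** Let $G_j=W_{\tau_j}\setminus W_{\tau_{j+1}}$ for $j<J$, and let $G_J=W_{\tau_J}$.

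Condition on $G_j$ and on the history before its time window. Apply Lemma B.3(b),(c) to the conditional law of $X^{G_j}$ and the frame $q(X_{s_j})$. Use $\alpha=1/L$ for $j<J$ and $\alpha=1/(2L)$ for $j=J$, so that the test set has density $\delta_j$. This gives

$$[\![D_{G_j}^2(\pi,q(X_{s_j}))]\!]\lesssim\eta_j. \tag{E.2}$$

For $j<J$, apply Lemma E.1 with $W=W_{s_j}$, $W'=A\cap W_{2s_j}$ and $G=G_j\cap\bar A$. It gives

$$[\![D_{G_j\cap\bar A}^2(q(X_{s_j}),\theta_j)]\!]\lesssim\eta_j. \tag{E.3}$$

For $j=J$ the two frames coincide.

Put $d_0=D_{\bar A}(\theta_0,\zeta)$ and $d_j=D_{\bar A}(\theta_j,\theta_{j-1})$. By (E.1) and Lemma B.1(c), $[\![d_0^2]\!]\lesssim\eta_0$. Lemma E.1 with $G=\bar A$ gives $[\![\tau_jd_j^2]\!]\lesssim\eta_j+\eta_{j-1}$. By Cauchy–Schwarz,

$$\sum_j\tau_jD_{\bar A}^2(\theta_j,\zeta)\le\sum_j\tau_j\Big(\sum_{k\le j}\tau_k^{-1/2}\Big)\Big(\sum_{k\le j}\tau_k^{1/2}d_k^2\Big)\lesssim\sum_k\tau_kd_k^2. \tag{E.4}$$

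The frames in (E.4) do not depend on the times $U_i$ with $i\in\bar A$, and $\Pr(i\in G_j)\le\tau_j$. Jensen's inequality over these times gives

$$\Big[\!\!\Big[\sum_jD_{G_j\cap\bar A}^2(\theta_j,\zeta)\Big]\!\!\Big]\lesssim\varepsilon^2 .$$

Combining this with (E.2), (E.3) and the symmetric bounds gives $[\![D^2(\pi,\zeta)]\!]\lesssim\varepsilon^2$. The term $j=J$ of (E.4) gives $[\![\tau_JD^2(q(\varnothing),\zeta)]\!]\lesssim\varepsilon^2$.

**Step 4: The set $\mathcal G$.** The two resamples are conditionally independent, so

$$\mathbb E\,\mathrm{KL}(P_Z\|P)=I(Z;X)\le2I(X^A;X^{\bar A}\mid A)\le2\,\mathrm{DTC}(P).$$

The last inequality uses $\mathrm{Ent}(X^A|X^{\bar A})\ge\sum_{i\in A}\mathrm{Ent}(X^i|X^{[d]\setminus\{i\}})$ and its counterpart for $\bar A$. Let $\mathcal G$ consist of the values that satisfy properties 1, 2, 3 and, when it applies, 5. Markov's inequality gives $\Pr(Z\notin\mathcal G)\lesssim\varepsilon^2$.

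**Step 5: Counting cells.** View $\pi$ as a function of a sequence and an order. Let $\nu$ draw a uniform order and then draw token $i$ from $(1-1/d)\pi^i+\mathrm{Unif}(\mathcal V)/d$. For $z\in\mathcal G$, let $E_z=\{D^2(\pi,\zeta_z)\le L\}$. Under $\psi_z^2$ with a uniform order, $E_z$ has probability at least $0.98$.

Define a law $Q$ with a uniform order as follows. It uses the conditionals of $\psi_z^2$ while the running sum of $H^2(\pi^i,\zeta_z^i)$, including the current term, is at most $L$. Afterward it uses those of $\nu$. The current term is known before the token is drawn, so $Q$ is well defined. Also $Q(E_z)\ge0.98$.

Every conditional of $\nu$ is at least $1/(dM)$ and is within squared Hellinger distance $2/d$ of $\pi^i$. For $0\le u\le dM$ we have $u\log u-u+1\lesssim\log(dM)(\sqrt u-1)^2$. The chain rule and Lemma B.3(a) therefore give

$$\mathrm{KL}(Q\|\nu)\lesssim\log(dM)\,(2L+L+2).$$

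Since $Q(E_z)\log(1/\nu(E_z))\le\mathrm{KL}(Q\|\nu)+\log2$, we get $\nu(E_z)\ge(dM)^{-CL}$.

Frames more than $2\sqrt L$ apart have disjoint events. So a maximal family of such frames has at most $(dM)^{CL}$ members. Assigning each $z\in\mathcal G$ to a member within distance $2\sqrt L$ proves property 4. ∎

## F Proof of Theorem 5.1

Use the decomposition of Theorem 4.1. Put $\gamma=\varepsilon^2/(J+1)$ and $R=C_1\Lambda$, with $C_1$ fixed below. Choose $L'=O(\Lambda)$ so that $2e^{6R}7^L4^{-L'}\le10^{-5}\varepsilon^2$. Run each fit with accuracy $\varepsilon^2$ and failure probability $1/(30(J+1))$ in Lemma B.4.

We prove the following by downward induction on $j$:

> There is $\mathcal G_j\subseteq\mathcal G$ with $\Pr(Z\in\mathcal G\setminus\mathcal G_j)\le2(J-j)\gamma$ such that every $z\in\mathcal G_j$ has a frame $\theta\in\mathcal F_j$ with $\tau_jD^2(\theta,\zeta_z)\le R$.

**Step 1: Initialization.** Empirical marginals from $n$ samples have expected $D^2$-error at most $dM/n$. With $n=30dM$, property 3 proves the claim for $j=J$ and $\mathcal G_J=\mathcal G$, except with probability $1/30$.

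**Step 2: The fit covers every retained component.** Assume the claim for $j$. Write $\tau=\tau_j$, $p=p_\tau$ and $\hat p=\hat p_j$. Let $p^z$ be $P_z$ masked to time $\tau$.

For $z\in\mathcal G_j$, Lemma B.3(d) gives a model $Q_z$ in the fitted class with

$$H(p^z,Q_z)\le H(P_z,\psi_z^2)+10^{-5/2}\varepsilon<0.01. \tag{F.1}$$

By (B.1), $\mathbb E_{Q_z}[p/\hat p]\le2$. Hence

$$p^z(\hat p\ge p/200)\ge0.98. \tag{F.2}$$

In Steps 3 to 5, let $j\ge1$ and read masked sequences in a uniform random order.

**Step 3: The true predictions are near the frame.** Fix $z\in\mathcal G_j$ and condition on $Z=z$. Let $\xi_i$ indicate that coordinate $i$ is unmasked. Let $a_i\in[0,2]$ be the squared Hellinger distance between $\zeta_z^i$ and the denoiser at the earlier unmasked tokens. Then $\mathcal H_{p,(\zeta_z)_\tau}=\tau\sum_ia_i$.

The unmasked coordinates, in order, have the same law as $W_\tau$ sorted by $U$. So property 2 gives $\sum_i\xi_ia_i\le L$ with probability at least $0.99$.

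Given $X$ and the order, $a_i$ depends only on earlier indicators. The conditional mean of $e^{-\xi_ia_i}$ is at most $e^{-0.4\tau a_i}$. Thus $\exp(0.4\tau\sum a_i-\sum\xi_ia_i)$ has mean at most $1$. It follows that

$$\mathcal H_{p,(\zeta_z)_\tau}\le2.5(L+5)$$

with probability at least $0.98$.

**Step 4: The learned predictions are near the true ones.** We claim that $\mathcal H_{p,\hat p}\lesssim\Lambda$ with $p^z$-probability at least $0.9$, for all $z\in\mathcal G_j$ outside a set of $Z$-probability $\gamma$.

In the general case, take $r=2\log(1500/\gamma)\lesssim\Lambda$. By Lemma B.2(a), the event $\{\mathcal H_{p,\hat p}>r,\ \hat p\ge p/200\}$ has $p$-probability at most $0.01\gamma$. So its $p^z$-probability exceeds $0.01$ only on a set of $Z$-probability at most $\gamma$. Now use (F.2).

If $\mathrm{DTC}(P)\le L\varepsilon^2$, property 5 and data processing give $\mathbb E_{p^z}\log_+(p^z/p)\le L+1$. By Markov's inequality and (F.2), both $p$ and $\hat p$ are at least $e^{-CL}p^z$ with probability at least $0.97$. Apply Lemma B.2(a) twice with $\mu=p^z$, and then the triangle inequality. This gives $\mathcal H_{p,\hat p}\lesssim L$ with probability at least $0.9$, for every $z\in\mathcal G_j$.

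**Step 5: Refreshing the list.** Discard the exceptional values from Step 4. For each remaining $z$, we have $\mathcal H_{\hat p,(\zeta_z)_\tau}\lesssim\Lambda$ with probability at least $1/2$. Normalizing a vector at most doubles its distance to a unit vector. So, on this event, the extracted frame satisfies

$$\tau D^2(\theta,\zeta_z)\le4\mathcal H_{\hat p,(\zeta_z)_\tau}\le C\Lambda .$$

The constant $C$ does not depend on $C_1$. This is why the radius does not grow from one level to the next.

Discard also the cells whose remaining probability is below $\gamma/K$. This loses at most $\gamma$. Call what remains $\mathcal G_{j-1}$. Take $n_0=(dM)^{O(L)}\mathrm{poly}(1/\gamma)$ with

$$n_0\ge(2K/\gamma)\log(30K(J+1)).$$

Except with probability $1/(30(J+1))$, every remaining cell contributes a successful frame. By property 4, that frame satisfies $\tau_{j-1}D^2(\theta,\zeta_z)\le4C\Lambda+32L$ for every $z$ in the cell. Choosing $C_1$ large closes the induction.

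**Step 6: The final fit.** At $j=0$, define $Q_z$ arbitrarily in the fitted class for $z\notin\mathcal G_0$. The mixture $Q=\mathbb EQ_Z$ belongs to the class. By convexity, (F.1) and Theorem 4.1,

$$H^2(P,Q)\le\mathbb EH^2(P_Z,Q_Z)\lesssim\varepsilon^2 .$$

Lemma B.4 gives $H^2(P,\hat P)\lesssim\varepsilon^2$.

The failure probabilities sum to at most $0.1$. Each fitted space has at most $n_0(dM)^{O(L')}$ spanning functions, which gives the stated cost. ∎

## G Proof of Theorem 5.3

**Step 1: The family.** Put $\kappa=15C_0\varepsilon\le1/2$ and $N=N_k$. Take an orthonormal basis of the mean-zero functions on $\mathcal V$ under the uniform law. Its products over $k$-subsets of $\{2,\dots,d\}$ give orthonormal functions $\chi_1,\dots,\chi_N$. They satisfy $\sum_a\chi_a(x)^2=N$ at every $x$.

For $\sigma\sim\mathcal N(0,I_N)$, let $G_\sigma=N^{-1/2}\sum_a\sigma_a\chi_a$. Choose a mean-zero function $\phi:\mathcal V\to\{-1,0,1\}$ with at most one zero. Define

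$$P_\sigma(x)=M^{-d}F_\sigma(x),\qquad F_\sigma(x)=1+\kappa\,\phi(x^1)\sin G_\sigma(x).$$

With probability at least $0.9$ we have $\|\sigma\|^2\le10N$. For such $\sigma$, use $\mathrm{KL}\le\chi^2$, the bound $F_\sigma\ge1/2$ and the Lipschitz property of the sine. With variances under the uniform law,

$$h(0)-h(1)=\sum_iI(X^i;X^{[d]\setminus\{i\}})\le2\sum_i\mathbb E\,\mathrm{Var}_iF_\sigma\le2\kappa^2(1+10k)\le5000C_0^2k\varepsilon^2 .$$

Both $\mathrm{DTC}(P_\sigma)$ and, on the uniform grid, $T\mathcal E(P_\sigma)$ are at most $h(0)-h(1)$. So these laws belong to the classes in (a) and (b).

**Step 2: The sample bound.** Fix any law $\hat P$. Summing $\phi(x^1)(P_\sigma-\hat P)$ over $x^1$ shows that

$$\mathrm{TV}(P_\sigma,\hat P)\ge\frac\kappa3\,\|\sin G_\sigma-\hat f\|_{L^1(\mathrm{Unif})}$$

for a function $\hat f$ determined by $\hat P$.

The norm is an $N^{-1/2}$-Lipschitz function of $\sigma$. Each $G_\sigma(x)$ is a standard Gaussian $g$, and $\sin g$ has median zero. So the mean of the norm is at least $\mathbb E|\sin g|\ge(1-e^{-2})/2>0.43$. Gaussian concentration gives

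$$\Pr_\sigma\big(\mathrm{TV}(P_\sigma,\hat P)\le\kappa/15\big)\le e^{-0.23^2N/2}\le e^{-N/40}.$$

Since $\mathrm{KL}(P_\sigma\|\mathrm{Unif})\le\kappa^2$, $n$ samples carry at most $n\kappa^2$ nats about $\sigma$. Fano's inequality bounds the success probability under the prior by $40(n\kappa^2+\log2)/N$. A valid estimator succeeds with probability at least $0.9\cdot2/3$. As $N\ge100$, this forces $n\ge N/(200\kappa^2)$. This proves (a) and (b).

**Step 3: Part (c).** Take $k=\lfloor(d-1)/2\rfloor$, so that $N\ge2^{\Omega(d)}$. The total correlation of $P_\sigma$ is

$$\int_0^1(h(0)-h(u))\,du\le\mathrm{KL}(P_\sigma\|\mathrm{Unif})\le\kappa^2 .$$

Put $b=\varepsilon^2/(4\kappa^2)$. Use the grid $1-t_r=(1-b)^r$ for $r<T$, with $t_T=1$. For $r<T$,

$$e(t_{r-1},t_r)\le2b(1-t_r)\big(h(t_{r-1})-h(t_r)\big).$$

These terms sum to at most $2b\kappa^2=\varepsilon^2/2$. The last step costs at most $(1-b)^{T-1}\cdot5000C_0^2d\varepsilon^2$. This is at most $\varepsilon^2/2$ for some $T=O(C_0^2\log(C_0d))$. Step 2 now gives the claim. ∎
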